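# Low-rank Approximation without Logarithmic Oversampling from One Round of Random Signs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structurally random sketch flips the signs of the rows of an $m\times n$ matrix at random, applies a fixed orthogonal transform $F$, and keeps about $d$ random rows. The standard analyses see $F$ only through its largest entry, so they treat all Hadamard matrices alike. They require $d$ of order $k\log k$ for a rank-$k$ approximation, and the Walsh and Fourier transforms do need that many rows. We ask whether the choice of flat transform matters, and show that it does.

1) With the Paley transform, which is explicit and can be applied by FFT, $d=O(k/\eta)$ rows give relative Frobenius error $1+\eta$ with probability $0.99$, for every matrix and every $k$. The sketch embeds any $k$-dimensional subspace with distortion $\varepsilon$ using the optimal $O(k/\varepsilon^2)$ rows.

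2) For every orthogonal $F$, the factor $\log k$ can be replaced by the logarithm of a fourth-order coherence of $F$. This parameter is of order $k$ for the Walsh transform and at most $56$ for the Paley transform. The dependence on it is sharp.

3) If $k\to\infty$ and $k$ stays a polylogarithmic factor away from $\sqrt m$ and $m$, the singular values of the Paley sketch on any subspace lie asymptotically between the Gaussian limits $1\pm\sqrt{k/d}$. Near $k=\sqrt m$ this can fail.

4) The main tool is a version of Rudelson's sampling theorem in which the dimension is replaced by a normalized sum of fourth powers of inner products.

**Categories and Subject Descriptors:** F.2.1 [Numerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A rank-$k$ approximation of $A\in\mathbb R^{m\times n}$ can be computed in two passes: form a short sketch $\Phi A$, then approximate $A$ inside its row space [2, 3]. Nguyen, Do and Tran [1] analyzed this method for the structurally random matrix (SRM)

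$$\Phi=\sqrt{m/d}\;SFD,\tag{1}$$

where

- $D$ is diagonal with independent uniform signs;
- $F$ is a fixed $m\times m$ orthogonal matrix;
- $S$ keeps each row independently with probability $\delta=d/m$, independently of $D$.

Their analysis leaves $F$ free and measures its quality by the coherence $\mu=\max F_{ir}^2$. Every Hadamard matrix attains the minimum $\mu=1/m$, and the resulting number of rows is of order $k\log k$ for large $k$.

Later work sharpened the bounds [4, 5, 6, 7], but the logarithm remained. For the Fourier and Walsh transforms it is necessary, because of a coupon-collector example ([4, Remark 11.2], [5, Section 3.3]). The known fast embeddings with $O(k)$ rows therefore change the architecture (1). Chenakkod, Dereziński, Dong and Rudelson [8] follow the transform by a sparse random matrix, and Heidary [9] uses a sparse random matrix alone. The closest result is due to Yang [10]. Answering a question from [11], he proves that *two* independently signed Walsh transforms, followed by sampling, need only $O(k/\varepsilon^2)$ rows for success probability $0.99$.

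The freedom in [1] suggests a different question. *Is the logarithm a defect of the architecture, or only of the transforms that have been put into it?* We show that the architecture is already optimal. It is enough to exchange Sylvester's Hadamard matrix, which is the Walsh transform, for the other classical one, due to Paley [12]. One diagonal of signs then achieves the same order of rows as [10], at all ranks. We know of no earlier fixed transform with this property.

The usual ways of removing such logarithms do not apply directly. Covariance bounds such as [13, 14] assume bounded higher moments in every direction, and the example in Section 6.2 shows that the Paley sketch can violate this. Universality bounds [15] need each summand to be polylogarithmically small, whereas here one sampled row has weight about $k/d$, a constant. We instead refine Rudelson's theorem [16], which appears as Theorem 5 in [1]. A sum of fourth powers enters the bound, as it does in Latała's theorem on independent entries [17].

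Several ingredients come from earlier work.

- Outlying eigenvalues were controlled through characteristic polynomials by Bordenave, Chafaï and García-Zelada [18], and through Jensen's formula by Mohanty and Rajaraman [19].
- Our passage from a nonsymmetric determinant to a symmetric matrix is analogous to the Ihara–Bass argument of [20]. Our moment recursion adapts that of Mackey et al. [21].
- For the sharp constants we use the operator method of Heidary [9] and Bandeira et al. [22].

Fourth-order pseudorandomness was used for Johnson–Lindenstrauss maps by Ailon and Liberty [23]. Magsino, Mixon and Parshall [24] found the limiting spectral distribution of random principal submatrices of Paley matrices. Our problem concerns extreme singular values on a worst-case subspace.

Section 2 fixes notation and Section 3 states the results. Sections 4–6 prove them, assuming the sampling theorem, which is proved in Section 7.

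## 2. NOTATIONS AND REVIEW OF KNOWN TOOLS

### 2.1 Norms and singular values

Matrices are real, vectors are columns, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$. The letter $C$ denotes an absolute constant that may change from line to line. The truncated SVD of $A$ is $A_k=U_k\Sigma_kV_k^T$. For a matrix $U$ with orthonormal columns, the distortion of the sketch is

$$\Delta(U)=\|U^T\Phi^T\Phi U-I\|.$$

Throughout, $0<d\le m$ is the expected number of sampled rows, and $\delta_j\in\{0,1\}$ indicates whether row $j$ is sampled.

### 2.2 Paley transforms

Let $q$ be an odd prime power, let $m=q+1$, and let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. Index rows and columns by $\mathbb F_q\cup\{\infty\}$. Put $v_i=(i,1)$ for $i\in\mathbb F_q$ and $v_\infty=(1,0)$, and define

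$$Q_{ir}=\chi(\det(v_i,v_r)).$$

Then $QQ^T=qI$ and $Q^T=\chi(-1)Q$ [12]. A *Paley transform* is either of the orthogonal matrices

$$F=Q/\sqrt q,\qquad\text{or}\qquad F=(Q+I)/\sqrt m\quad\text{when } q\equiv3\pmod 4.$$

The second is a normalized Hadamard matrix. Both satisfy $\mu m\le4/3$.

For prime $q$ the block $(\chi(i-r))_{i,r\in\mathbb F_q}$ is circulant, so $F$ can be applied to a vector in $O(m\log m)$ operations. By Bertrand's postulate, any input can be padded with zero rows to such a size at the cost of a constant factor.

### 2.3 Three standard inequalities

*Hypercontractivity* [25, Theorem 9.21]. If $f$ is a polynomial of degree at most $h$ in independent signs and $p\ge2$, then

$$\|f\|_{L_p}\le(p-1)^{h/2}\|f\|_{L_2}.\tag{2}$$

By Minkowski's inequality, this also holds for coefficients in a Euclidean space.

*Convex concentration* [5, Proposition 2.1]. If $f$ is convex and $L$-Lipschitz and $\epsilon$ is a vector of independent signs, then for $t\geq0$

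$$\mathbb P\big(f(\epsilon)\ge\mathbb Ef(\epsilon)+Lt\big)\le e^{-t^2/8}.\tag{3}$$

*Weil's bound* [26, Theorem 5.41]. If $f\in\mathbb F_q[X]$ is not a constant multiple of a square, then $|\sum_x\chi(f(x))|\le(\deg f-1)\sqrt q$. Suppose $h\in\{4,6\}$ and some point occurs an odd number of times among $r_1,\dots,r_h$. Then some finite point does, and so

$$\Big|\sum_iQ_{ir_1}\cdots Q_{ir_h}\Big|\le6\sqrt q.\tag{4}$$

The same holds for $Q^T$. We need (4) only for Theorem 3.

## 3. THE ALGORITHM AND MAIN RESULTS

The algorithm is that of [1]. Only the transform and the number of rows change.

> **Algorithm 1.** Input: $A\in\mathbb R^{m\times n}$, a rank $k$, a transform $F$ and a sample size $d$.
>
> 1. Draw $\Phi$ as in (1) and compute $\Phi A$.
> 2. Let $\Pi$ be the orthogonal projector onto the row space of $\Phi A$.
> 3. Return $\tilde A_k=(A\Pi)_k$.

Define the *fourth-order coherence* of $F$ by

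$$\nu_k=\max_{1\le|I|\le k}\ \frac1{\mu^2|I|^2}\sum_{i\ne j}\Big(\sum_{r\in I}F_{ir}F_{jr}\Big)^4,$$

where $I$ ranges over sets of columns.

*Remark 1.* The coherence $\mu$ controls the lengths of the rows of a column submatrix, while $\nu_k$ measures how often two such rows are nearly parallel. The inner sums are the entries of a projector of rank $|I|$, and each is at most $\mu|I|$ in absolute value. Hence $\nu_k\le k$ for every $F$. For the Walsh matrix, a subgroup $I$ of size $k$ gives the value $k(1-k/m)$. The Walsh matrix is thus best possible for $\mu$ and essentially worst possible for $\nu_k$.

**THEOREM 1.** *Let $F$ be any orthogonal matrix, $\eta\in(0,1]$ and $\beta\in(0,1/2]$. Suppose that*

$$d\ge\min\Big\{m,\ \frac{C\mu m}{\eta}\Big(k+\log\frac1\beta\Big)\log\frac{1+\nu_{2k}}\beta\Big\}.\tag{5}$$

1. *For every $U\in\mathbb R^{m\times k}$ with orthonormal columns, $\Delta(U)\le\sqrt\eta$ with probability at least $1-\beta$.*
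2. *For every $A\in\mathbb R^{m\times n}$, with probability at least $1-\beta$,*

$$\|A-\tilde A_k\|_F^2\le(1+\eta)\|A-A_k\|_F^2,$$

$$\|A-\tilde A_k\|^2\le(2+\eta)\|A-A_k\|^2+\frac\eta k\|A-A_k\|_F^2.$$

**THEOREM 2.** *Every Paley transform satisfies $\nu_k\le56$ for all $k$. Consequently the conclusions of Theorem 1 hold for it with*

$$d=O\Big(\frac1\eta\Big(k+\log\frac1\beta\Big)\log\frac1\beta\Big).$$

*Remark 2.* For $\beta=0.01$ this gives distortion $\varepsilon$ with $O(\min\{m,k/\varepsilon^2\})$ rows. That matches the lower bound of Nelson and Nguyen [27] for arbitrary oblivious linear maps. For prime $q$ the sketch costs $O(mn\log m)$ operations. The remaining steps cost $O(mnd+(m+n)d^2)$, and these are the costs that the smaller $d$ reduces.

*Remark 3.* Suppose the singular values of $A$ are comparable to $j^{-\alpha}$ with $\alpha>1/2$. Then $\|A-A_k\|_F^2=O(k\|A-A_k\|^2)$, so $O(k)$ rows give spectral error $O(\|A-A_k\|)$. Such behavior was observed experimentally in [1]. For the Walsh transform it follows from [7], with logarithmic oversampling.

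For most ranks, the Paley sketch also attains the Gaussian constants.

**THEOREM 3.** *Let $F$ be a Paley transform. Let $q,k\to\infty$ with $k/d\to y\in(0,1)$, and assume that*

$$k\le\frac{\sqrt q}{\log^{11}q}\qquad\text{or}\qquad\sqrt q\,\log^{11}q\le k\le\frac q{\log^{11}q}.$$

*For any sequence of matrices $U\in\mathbb R^{m\times k}$ with orthonormal columns, with probability $1-o(1)$ all singular values of $\Phi U$ lie in $[1-\sqrt y-o(1),\,1+\sqrt y+o(1)]$.*

In this range, $1.01k$ rows already give a bounded condition number. The last result shows what cannot be improved.

**THEOREM 4.** *Let $q=q_0^2$, let $H$ be the orthogonal Walsh matrix of order $h\ge1$, and put $F=H\otimes Q/\sqrt q$, $m=h(q+1)$ and $k=h(q_0+1)$. Then $\mu m\le2$ and $\nu_{2k}\le20h^2$. There is $U\in\mathbb R^{m\times k}$ with orthonormal columns such that, for all $d\le m/2$,*

$$\mathbb P(\operatorname{rank}\Phi U=k)\le(1-e^{-4d/k})^h.$$

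*On the input $A=U$, any relative-error guarantee with probability $1-\beta\ge1/2$ therefore requires $d\ge\min\{\frac m2,\frac k4\log\frac h{2\beta}\}$.*

Thus (5) is sharp on this family when $\eta=1$ and $e^{-k}\le\beta\le1/4$. The case $h=1$ shows that Theorem 3 must exclude some ranks near $\sqrt q$.

## 4. PROOF OF THEOREM 1

We use the following sampling theorem, whose proof is in Section 7.

**THEOREM 5.** *Let $x_1,\dots,x_m\in\mathbb R^k$ satisfy $\sum_jx_jx_j^T\preceq I$ and $\|x_j\|^2\le\lambda$. Put*

$$Y=\sum_j(\delta_j-\delta)x_jx_j^T,\qquad N=\frac1{\lambda^2}\sum_{i\ne j}\langle x_i,x_j\rangle^4.$$

*Then for every integer $p\ge1$,*

$$\|Y\|_{L_p}\le\big(1+(2N)^{1/p}\big)\big(12\sqrt{p\lambda\delta}+8p\lambda\big).$$

Since $N\le\sum_{i,j}\langle x_i,x_j\rangle^2\le k$, the choice $p\approx\log k$ recovers Rudelson's bound. When $N$ is bounded, one may take $p=1$.

We also need two lemmas, proved at the end of this section. The first controls the distortion.

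**LEMMA 1.** *Let $U\in\mathbb R^{m\times k}$ have orthonormal columns, and put*

$$\theta(p)=\frac{\mu m}d(k+p)\big(p+\log(1+\nu_k)\big).$$

*Then $\|\Delta(U)\|_{L_p}\le C\big(\sqrt{\theta(p)}+\theta(p)\big)$ for all real $p\ge1$.*

The second is a standard deterministic estimate (compare [1, 6, 7]).

**LEMMA 2.** *Suppose $\operatorname{rank}A\ge k$ and $\Delta(U_k)\le1/2$. With $G=U_k^T\Phi^T\Phi(A-A_k)$,*

$$\|A-\tilde A_k\|_F^2\le\|A-A_k\|_F^2+4\|G\|_F^2,\qquad\|A-\tilde A_k\|^2\le2\|A-A_k\|^2+4\|G\|^2.$$

PROOF. (*Theorem 1*) If $d=m$, then $\Phi$ is orthogonal and the claims are immediate. Otherwise put $p=2+\log(1/\beta)$ and $\varepsilon=\sqrt\eta/(2e)$. By (5) and Lemma 1, $\|\Delta(U)\|_{L_p}\le\varepsilon$ whenever $U$ has at most $2k$ orthonormal columns. Markov's inequality gives $\Delta(U)\le\sqrt\eta/2$ except with probability $e^{-p}$. This proves the first claim.

For the second claim we may assume $\operatorname{rank}A\ge k$, since otherwise we can decrease $k$ to the rank. Following [7], split the SVD of $A-A_k$ into consecutive blocks $U^{(h)}\Sigma^{(h)}V^{(h)T}$ of rank $k$, the last possibly smaller. Let $\Delta_h=\Delta([U_k\ U^{(h)}])$, which bounds $\|U_k^T\Phi^T\Phi U^{(h)}\|$. The blocks have orthogonal row spaces. So if $\|\cdot\|_\star$ is either the spectral or the Frobenius norm,

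$$\|G\|_\star^2\le\sum_h\Delta_h^2\,\|\Sigma^{(h)}\|_\star^2.$$

Minkowski's inequality in $L_{p/2}$ and Markov's inequality show that, except with probability $e^{-p}$,

$$\|G\|_\star^2\le\frac\eta4\sum_h\|\Sigma^{(h)}\|_\star^2.$$

For the Frobenius norm the last sum equals $\|A-A_k\|_F^2$. For the spectral norm it is at most $\|A-A_k\|^2+\|A-A_k\|_F^2/k$, because $\|\Sigma^{(h+1)}\|^2\le\|\Sigma^{(h)}\|_F^2/k$. Both estimates and the bound $\Delta(U_k)\le1/2$ hold together with probability at least $1-3e^{-p}\ge1-\beta$. Lemma 2 finishes the proof. □

### 4.1 Proof of Lemma 1

Let $x_j^T$ be the rows of $FDU$. Then $\sum_jx_jx_j^T=I$ and $\Delta(U)=\|Y\|/\delta$. Write $P=UU^T$, $\ell_r=P_{rr}$, $\epsilon_r=D_{rr}$ and $K_{ij}=\langle x_i,x_j\rangle$.

*Inner products.* We have

$$\bar K_{ij}:=\mathbb EK_{ij}=\sum_rF_{ir}F_{jr}\ell_r,\qquad K_{ij}-\bar K_{ij}=\sum_{r<s}\epsilon_r\epsilon_sP_{rs}(F_{ir}F_{js}+F_{is}F_{jr}).$$

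The vector $\ell$ lies in $[0,1]^m$ and has sum $k$, so it is a convex combination of indicators of $k$-sets. By convexity, $\sum_{i\ne j}\bar K_{ij}^4\le\nu_k\mu^2k^2$. Also $\operatorname{Var}K_{ij}\le2\sum_{r,s}P_{rs}^2F_{ir}^2F_{js}^2$, which gives

$$\operatorname{Var}K_{ij}\le2\mu^2k,\qquad\sum_{i,j}\operatorname{Var}K_{ij}\le2k.\tag{6}$$

By (2), $\sum_{i,j}\mathbb E(K_{ij}-\bar K_{ij})^4\le81\cdot4\mu^2k^2$. Therefore

$$\mathbb E\sum_{i\ne j}K_{ij}^4\le8(\nu_k+324)\mu^2k^2.\tag{7}$$

Fix $t\ge1$ and put $\lambda=25\mu(k+t)$. Call row $j$ *heavy* if $\|x_j\|^2>\lambda$ and *light* otherwise. This depends only on $D$. Split $Y=Y_{\rm heavy}+Y_{\rm light}$ accordingly.

*Heavy rows.* The norm $\|x_j\|$ is a convex $\sqrt\mu$-Lipschitz function of the signs, with mean at most $\sqrt{\mu k}$. By (3), row $j$ is heavy with probability at most $e^{-2(k+t)}$. By (2), $(\mathbb E\|x_j\|^8)^{1/2}\le49\bar K_{jj}^2$. Using Cauchy–Schwarz and $\sum_j\bar K_{jj}^2\le\mu k^2$, we obtain

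$$\mathbb E\|Y_{\rm heavy}\|_F^2\le\delta\sum_j\mathbb E\big[\|x_j\|^4\mathbf 1_{j\text{ heavy}}\big]\le49\delta\mu k^2e^{-k-t}\le49\delta\mu e^{-t}.$$

Hence $\|Y_{\rm heavy}\|\le7\sqrt{\delta\mu}$ except with probability $e^{-t}$.

*Light rows.* Let $N$ be the parameter of Theorem 5 for the light rows. By (7), $\mathbb EN\le5(1+\nu_k)$, so $N\le5(1+\nu_k)e^t$ except with probability $e^{-t}$. Condition on such a $D$ and apply Theorem 5 with $p'=\lceil t+\log(1+\nu_k)\rceil$. Then $(2N)^{1/p'}\le10e$. By Markov's inequality, $\|Y_{\rm light}\|\le C(\sqrt{p'\lambda\delta}+p'\lambda)$ except with probability $e^{-t}$.

Together these estimates give, for all $t\ge1$,

$$\mathbb P\Big(\Delta(U)>C\big(\sqrt{\theta(t)}+\theta(t)\big)\Big)\le3e^{-t}.$$

For $u\ge1$ we have $\theta(up)\le u^2\theta(p)$. So $Z=\Delta(U)/\big(C(\sqrt{\theta(p)}+\theta(p))\big)$ satisfies $\mathbb P(Z>u^2)\le3e^{-up}$, and

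$$\mathbb EZ^p\le1+6p\int_1^\infty u^{2p-1}e^{-up}\,du\le1+3\cdot4^p.\qquad\square$$

### 4.2 Proof of Lemma 2

Put $E=(U_k^T\Phi^T\Phi U_k)^{-1}G$, so that $\|E\|_\star\le2\|G\|_\star$. The matrix

$$B=U_k(\Phi U_k)^\dagger\Phi A=A_k+U_kE$$

has rank at most $k$ and satisfies $B=B\Pi$. The column spaces of $A-A_k$ and $U_kE$ are orthogonal, so

$$\|A-B\|_\star^2\le\|A-A_k\|_\star^2+4\|G\|_\star^2.$$

By Pythagoras, $\tilde A_k$ minimizes the Frobenius error among matrices of rank at most $k$ with rows in the range of $\Pi$. This gives the first inequality.

For the second, write $A-\tilde A_k=A(I-\Pi)+(A\Pi-\tilde A_k)$. The two terms have orthogonal row spaces. The first equals $(A-B)(I-\Pi)$ and has norm at most $\|A-B\|$. The norm of the second is the $(k+1)$-st singular value of $A\Pi$, which is at most $\|A-A_k\|$. □

## 5. PROOF OF THEOREM 2

For $\ell\in\mathbb R^m$ put $g_{ij}(\ell)=\sum_rQ_{ir}Q_{jr}\ell_r$. Let $W$ be the symmetric matrix indexed by two-element subsets of $\mathbb F_q\cup\{\infty\}$, with entries

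$$W_{\{i,j\},\{r,s\}}=Q_{ir}Q_{jr}Q_{is}Q_{js}.$$

For $i\ne j$,

$$g_{ij}(\ell)^2=\sum_{r\ne i,j}\ell_r^2+2\sum_{\{r,s\}}W_{\{i,j\},\{r,s\}}\ell_r\ell_s.\tag{8}$$

The matrix $W$ has about $q^2/2$ rows and almost all its entries are $\pm1$. The following bound therefore has the best possible order.

**LEMMA 3.** $\|W\|\le q$.

A submatrix of $W$ occurs in the work of Kunisky and Yu on sum-of-squares relaxations [28], where character sums give the bound $O(q^{5/4})$. Our proof uses the classical correspondence between pairs of points on a projective line and points of a plane containing a conic.

PROOF. (*Theorem 2*) Take the Euclidean norm of (8) over ordered pairs $i\ne j$. Since $\sum_{\{r,s\}}\ell_r^2\ell_s^2\le\|\ell\|^4/2$, Lemma 3 gives

$$\Big(\sum_{i\ne j}g_{ij}(\ell)^4\Big)^{1/2}\le\big(\sqrt{q(q+1)}+2q\big)\|\ell\|^2\le\min\{\sqrt{10}\,q,\,3m\}\,\|\ell\|^2.\tag{9}$$

For $F=Q/\sqrt q$, taking $\ell=\mathbf 1_I$ yields $\nu_k\le10$.

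For $F=(Q+I)/\sqrt m$, the matrix $Q$ is skew-symmetric. With $\ell=\mathbf 1_I$ and $i\ne j$,

$$m\sum_{r\in I}F_{ir}F_{jr}=g_{ij}(\ell)+Q_{ij}(\ell_j-\ell_i).$$

By (9), the first array on the right has entrywise $4$-norm at most $\sqrt{3m|I|}$. The second has $4$-norm at most $(2m|I|)^{1/4}\le\sqrt{m|I|}$. Thus $\nu_k\le(1+\sqrt3)^4<56$. □

### 5.1 Proof of Lemma 3

The nonzero binary quadratic forms over $\mathbb F_q$, taken up to scalars, are the points of a projective plane. Let $L_i$ be the linear form $\det(v_i,\cdot)$. The forms with zero discriminant are the $q+1$ points $L_i^2$. Call this set $\mathcal C$. No three of its points are collinear, because $X^2$, $Y^2$ and $(aX+bY)^2$ are linearly independent when $ab\ne0$. Hence every line $\mathcal L$ has

$$\omega(\mathcal L):=|\mathcal L\cap\mathcal C|-1\in\{-1,0,1\}.$$

Associate to a pair $e=\{i,j\}$ the point $f_e=L_iL_j$. These points are distinct and lie outside $\mathcal C$. We claim that for all pairs $e,e'$,

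$$W_{ee'}=\sum_{\mathcal L\ni f_e,f_{e'}}\omega(\mathcal L).\tag{10}$$

If $e=e'$, the left side is zero. The $q+1$ lines through $f_e$ partition the $q+1$ points of $\mathcal C$, so the right side is zero too.

Now let $e=\{i,j\}\ne e'=\{r,s\}$. Use $X=L_i$ and $Y=L_j$ as coordinates, and write $L_r=aX+bY$ and $L_s=a'X+b'Y$. The four determinants in the definition of $W_{ee'}$ have product $aba'b'\det(v_i,v_j)^4$, so $W_{ee'}=\chi(aba'b')$. The line through $f_e$ and $f_{e'}$ consists of $XY\notin\mathcal C$ and the points $L_rL_s+tXY$ with $t\in\mathbb F_q$. The latter have discriminant

$$(t+ab'+a'b)^2-4aba'b',$$

which vanishes for exactly $1+\chi(aba'b')$ values of $t$. This proves (10).

Let $R$ be the incidence matrix whose rows are the lines and whose columns are the points $f_e$. Then (10) says that $W=R^T\operatorname{diag}(\omega)R$. Each point lies on $q+1$ lines and any two points lie on one, so $R^TR=qI+\mathbf 1\mathbf 1^T$. For $z\perp\mathbf 1$ it follows that

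$$|z^TWz|\le\|Rz\|^2=q\|z\|^2.$$

Finally, take $\ell=\mathbf 1$ in (8). Distinct rows of $Q$ are orthogonal, so $W\mathbf 1=-\frac{q-1}2\mathbf 1$. Since $W$ is symmetric, $\|W\|\le q$. □

## 6. PROOFS OF THEOREMS 3 AND 4

### 6.1 Proof of Theorem 3

We sample in two stages. The first produces nearly orthogonal rows. The second is handled by the next lemma, an application of the method of [9, 22].

**LEMMA 4.** *Let $p\geq1$ be an integer. Suppose the vectors $z_j\in\mathbb R^k$ satisfy $\|\sum_jz_jz_j^T-I\|\le\varepsilon$, and $\|\sum_{j\in J}z_jz_j^T\|\le\Lambda$ whenever $|J|\le p$. Let $Z=\sum_j\gamma_jz_jz_j^T$, where the $\gamma_j$ are independent Bernoulli variables of mean $\gamma\in(0,1)$. Put*

$$\alpha_-=\sqrt{\gamma(1-\varepsilon-\Lambda)}-\sqrt\Lambda,\qquad\alpha_+=\sqrt{\gamma(1+\varepsilon)}+\sqrt\Lambda,$$

*and assume $\alpha_-\ge0$. If $c$ and $\rho$ are the center and radius of $[\alpha_-^2,\alpha_+^2]$, then $\mathbb E\|Z-cI\|^{2p}\le k\rho^{2p}$.*

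PROOF. Let $\mathcal H$ be the subspace of $L_2$ consisting of the $\mathbb R^k$-valued polynomials

$$\Psi=\sum_{|J|\le p}\psi_J\prod_{j\in J}\frac{\gamma_j-\gamma}{\sqrt{\gamma(1-\gamma)}}.$$

Set $\psi_J=0$ for $|J|>p$. Conditioning the $j$-th term on $\gamma_j=1$ gives

$$\mathbb E\,\Psi^TZ\Psi=\sum_j\sum_{J\not\ni j}\Big(\sqrt\gamma\,\langle z_j,\psi_J\rangle+\sqrt{1-\gamma}\,\langle z_j,\psi_{J\cup\{j\}}\rangle\Big)^2.$$

Suppose $\sum_J\|\psi_J\|^2=1$. The squares of the first terms in the parentheses sum to a number between $\gamma(1-\varepsilon-\Lambda)$ and $\gamma(1+\varepsilon)$. The squares of the second terms sum to at most $\Lambda$. By the triangle inequality, $\mathbb E\Psi^TZ\Psi\in[\alpha_-^2,\alpha_+^2]$.

So multiplication by $Z-cI$, compressed to $\mathcal H$, is a self-adjoint operator $T$ of norm at most $\rho$. Each multiplication raises the degree by at most one. Hence $(Z-cI)^pv=T^pv$ for every constant vector $v$. Summing over an orthonormal basis gives $\mathbb E\|(Z-cI)^p\|_F^2\le k\rho^{2p}$. □

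PROOF. (*Theorem 3*) Keep the notation $x_j,K,\bar K,\ell$ of Section 4.1, and write $g_{ij}=g_{ij}(\ell)$. Recall that $\ell\ge0$, $\sum_r\ell_r=k$ and $\|\ell\|^2\le k$. Put

$$\gamma=1/\log k,\qquad\delta'=\delta/\gamma,\qquad\tau=\log^{-3}k,\qquad p=\lceil\log^2k\rceil.$$

We first draw a set $S'$ of rows at rate $\delta'=O(k\log k/q)=o(1)$, and then keep each of its elements with probability $\gamma$.

Call a pair $\{i,j\}$ with $i\ne j$ *bad* if $|g_{ij}|>\tau k$, and let $b$ be the number of bad pairs. We show that $b\delta'^2\to0$.

*Small ranks.* Expand the sixth power and apply (4) to the tuples that cannot be split into equal pairs:

$$\sum_{i,j}g_{ij}^6=\sum_{r_1,\dots,r_6}\ell_{r_1}\cdots\ell_{r_6}\Big(\sum_iQ_{ir_1}\cdots Q_{ir_6}\Big)^2\le15k^3m^2+36k^6q.$$

Thus $b\delta'^2=O\big((1/k+k^2/q)\log^{20}k\big)=o(1)$.

*Large ranks.* For $e=\{i,j\}$ let $\phi_e=(Q_{ir}Q_{jr})_r$. Then $\|\phi_e\|^2\le q$, and $|\langle\phi_e,\phi_{e'}\rangle|\le6\sqrt q$ for $e\ne e'$ by (4). With suitable signs,

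$$(b\tau k)^2\le\Big\langle\ell,\sum_{e\text{ bad}}\pm\phi_e\Big\rangle^2\le k\,(bq+6b^2\sqrt q).$$

Since $\tau^2k/\sqrt q\to\infty$, eventually $b\le2q/(\tau^2k)$. Thus $b\delta'^2=O((k/q)\log^8k)=o(1)$.

In both cases, $S'$ contains no bad pair with probability $1-o(1)$. For either Paley transform, $|m\bar K_{ij}-g_{ij}|\le1$ when $i\ne j$, and $|m\bar K_{ii}-k|\le1$. By (6) and (2) with exponent $6$,

$$\mathbb P\big(m|K_{ij}-\bar K_{ij}|>\tau k\big)\le C\tau^{-6}k^{-3}.$$

The set $S'$ is independent of $D$, and $\mathbb E|S'|^2=O(k^2\log^2k)$. A union bound shows that, with probability $1-o(1)$,

$$|mK_{ij}-k\mathbf 1_{i=j}|\le3\tau k\qquad\text{for all }i,j\in S'.$$

Put $z_j=x_j/\sqrt{\delta'}$ for $j\in S'$. By Gershgorin's theorem, the second hypothesis of Lemma 4 holds with

$$\Lambda=\frac{k(1+3p\tau)}{m\delta'}=\gamma\,(y+o(1)).$$

By Lemma 1 at rate $\delta'$ and Theorem 2, the first hypothesis holds with $\varepsilon=\log^{-1/4}k$, with probability $1-o(1)$. Hence $\alpha_\pm/\sqrt\gamma\to1\pm\sqrt y$. Condition on such $D$ and $S'$. Lemma 4 and Markov's inequality give $\|Z-cI\|\le\rho e^{1/\log k}$ except with probability $1/k$. Since $Z/\gamma=U^T\Phi^T\Phi U$, the theorem follows. □

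### 6.2 Proof of Theorem 4

Here $\mu=1/(hq)$, so $\mu m\le2$. Index rows by $(t,i)$ and columns by $(u,r)$, where $t,u\in\{1,\dots,h\}$. Fix a nonempty set $I$ of at most $2k$ columns. The inner product over $I$ of rows $(t,i)$ and $(t',j)$ equals $\mu\,g_{ij}(\ell^{t,t'})$, where

$$\ell^{t,t'}_r=h\sum_{u:(u,r)\in I}H_{tu}H_{t'u}.$$

Orthogonality of $H$ gives $\sum_{t'}\|\ell^{t,t'}\|^2=h|I|$, and so $\sum_{t,t'}\|\ell^{t,t'}\|^4\le h^3|I|^2$. By (9), the pairs of rows with $i\ne j$ contribute at most $10q^2\mu^2h^3=10h$ to the ratio defining $\nu_{2k}$.

There are at most $h^2(q+1)$ pairs with $i=j$, and each has inner product at most $\mu|I|$ in absolute value. As $q\ge9$, they contribute at most $h^2(q+1)\mu^2(2k)^2\le10h^2$. Hence $\nu_{2k}\le20h^2$.

Now let $T=\mathbb F_{q_0}\cup\{\infty\}$. Every element of $\mathbb F_{q_0}$ is a square in $\mathbb F_q$, so $Q_{ir}=1$ for distinct $i,r\in T$. The vector $Q\mathbf 1_T/\sqrt q$ therefore equals $1$ on $T$. It has the same norm as $\mathbf 1_T$, so it equals $\mathbf 1_T$.

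Let $U$ consist of the coordinate vectors indexed by $\{1,\dots,h\}\times T$. Its range is invariant under $D$. So for every $D$, the range of $FDU$ contains the $h$ disjointly supported vectors $e_t\otimes\mathbf 1_T$. If the sample misses one of these supports, then $\operatorname{rank}\Phi U<k$. The supports are missed independently, each with probability

$$(1-\delta)^{q_0+1}\ge e^{-2\delta(q_0+1)}\ge e^{-4d/k},$$

where we used $\delta\le1/2$ and $(q_0+1)^2\le2(q+1)$. This proves the probability bound.

For $A=U$ the optimal error is zero, and Algorithm 1 attains it only if $\operatorname{rank}\Phi U=k$. Success with probability $1-\beta$ thus forces $\exp(-he^{-4d/k})\ge1-\beta\ge e^{-2\beta}$, which is the stated bound on $d$. □

## 7. EXPECTATION BOUNDS

We now prove Theorem 5. We first show that, in expectation, at most $N$ eigenvalues of $Y$ or of $-Y$ exceed

$$a=12\sqrt{\lambda\delta}+8\lambda.$$

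We then apply the moment method to these eigenvalues alone. The starting point is an estimate for the principal minors $\det M_J$ of a matrix with zero diagonal. The empty minor is $1$.

**LEMMA 5.** *Let $M$ be a symmetric $m\times m$ matrix with zero diagonal and $\sum_jM_{ij}^2\le\lambda$ for all $i$. If $0\le t\le1/(8\lambda)$, then*

$$\sum_Jt^{|J|}(\det M_J)^2\le\exp\Big(3t^2\sum_{i,j}M_{ij}^4\Big).$$

PROOF. Let $V_{ij}=tM_{ij}^2$. All row and column sums of $V$ are at most $1/8$. By Hadamard's determinant inequality,

$$t^{|J|}(\det M_J)^2\le\prod_{i\in J}\sum_{j\in J}V_{ij}=\sum_{f:J\to J}\ \prod_{i\in J}V_{i,f(i)}.$$

Given $(J,f)$, let $L_0$ be the set of periodic points of $f$, and let $L_h$ be the set of points that first reach $L_0$ after $h$ steps. The pair $(J,f)$ is determined by these sets, a permutation of $L_0$, and maps $L_h\to L_{h-1}$ for $1\le h\le m$. All weights are nonnegative, so dropping the requirement that the sets be disjoint can only increase the sum. For any set $L$,

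$$\sum_{L'}2^{|L'|}\prod_{i\in L'}\sum_{j\in L}V_{ij}=\prod_i\Big(1+2\sum_{j\in L}V_{ij}\Big)\le e^{|L|/4}\le2^{|L|}.$$

Insert the factor $2^{|L_m|}\ge1$ and use this estimate to sum out $L_m,\dots,L_1$ in turn. The total is at most

$$\sum_{L_0}\ \sum_{\pi\in\operatorname{Sym}(L_0)}\ \prod_{i\in L_0}2V_{i,\pi(i)}\le\exp\Big(\sum_{h\ge2}\frac{\operatorname{tr}(2V)^h}h\Big).$$

The last step holds because a permutation is a set of directed cycles, and the cycles of length $h$ have total weight at most $\operatorname{tr}(2V)^h/h$. Cycles of length one have weight zero. Since $\|2V\|\le1/4$, we have $\operatorname{tr}(2V)^h\le4^{2-h}\|2V\|_F^2$. The exponent is therefore at most $\frac83\|V\|_F^2$. □

**LEMMA 6.** *In the setting of Theorem 5, let $\sigma\in\{-1,1\}$ and $u\ge a$. The expected number of eigenvalues of $\sigma Y$ in $[u,\infty)$ is at most $N(a/u)^4$.*

PROOF. Put $z=2\sigma/u$. The definition of $a$ gives

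$$|z|\lambda\le1/4,\qquad z^2\lambda\delta\le1/32.\tag{11}$$

Let $\xi_j=\delta_j-\delta$, $\zeta_j=z\xi_j$ and $\lambda_j=\|x_j\|^2$. Let $M$ be the Gram matrix of the $x_j$ with its diagonal set to zero. Then $\sum_jM_{ij}^2\le\lambda_i\le\lambda$ and $\sum_{i,j}M_{ij}^4=\lambda^2N$. Consider the random polynomial

$$\varphi(w)=\det\big(I-w\operatorname{diag}(\zeta)M\big)=\sum_J(-w)^{|J|}\det M_J\prod_{j\in J}\zeta_j.$$

*Step 1: $\varphi$ has few zeros in the unit disk.* The products $\prod_{j\in J}\zeta_j$ are orthogonal in $L_2$, and $\mathbb E\zeta_j^2\le z^2\delta$. By (11), Lemma 5 applies with $t=4z^2\delta$. For complex $w$ with $|w|=2$ it gives

$$\mathbb E|\varphi(w)|^2\le\exp(48z^4\delta^2\lambda^2N).$$

Let $n_0$ be the number of zeros of $\varphi$ in $|w|\le1$, counted with multiplicity. Since $\varphi(0)=1$, Jensen's formula gives

$$n_0\log4\le\frac1{2\pi}\int_0^{2\pi}\log|\varphi(2e^{\mathrm i\vartheta})|^2\,d\vartheta.$$

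Take expectations and use concavity of the logarithm. Since $a^4\ge12^4\lambda^2\delta^2$,

$$\mathbb En_0\le35z^4\delta^2\lambda^2N=560\,\delta^2\lambda^2N/u^4\le N(a/u)^4.$$

*Step 2: each large eigenvalue produces a zero.* For $w\in[0,1]$ define the symmetric matrix

$$B(w)=\sum_j\frac{w\zeta_j}{1+w\zeta_j\lambda_j}\,x_jx_j^T.$$

The denominators are at least $3/4$. If $X$ has rows $x_j^T$, then $M=XX^T-\operatorname{diag}(\lambda_j)$. Sylvester's determinant identity gives

$$\varphi(w)=\det(I-B(w))\prod_j(1+w\zeta_j\lambda_j).\tag{12}$$

Using $\xi_j^2=\delta(1-\delta)+(1-2\delta)\xi_j$, we find

$$zY-B(1)=\sum_j\frac{\zeta_j^2\lambda_j}{1+\zeta_j\lambda_j}\,x_jx_j^T\preceq\frac43z^2\lambda\big(\delta I+(1-2\delta)Y\big).$$

By (11), it follows that

$$B(1)\succeq\kappa\,zY-\tfrac1{24}I,\qquad\kappa=1-\tfrac43z\lambda(1-2\delta)\ge\tfrac23.$$

Suppose $\sigma Y$ has $h$ eigenvalues in $[u,\infty)$. Then $zY$ has $h$ eigenvalues in $[2,\infty)$, so the $h$ largest eigenvalues of $B(1)$ exceed $1$. The ordered eigenvalues of $B(w)$ are Lipschitz in $w$ and vanish at $w=0$. Hence each of the $h$ largest equals $1$ somewhere in $(0,1)$. If $h'$ of them do so at the same point $w_0$, then (12) gives $\varphi(w)=O(|w-w_0|^{h'})$, so $w_0$ is a zero of multiplicity at least $h'$. Therefore $h\le n_0$. □

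PROOF. (*Theorem 5*) Fix $\sigma\in\{-1,1\}$, let $Z=\sigma Y$, and put $T_h=\mathbb E\operatorname{tr}(Z-aI)_+^h$. Integrating Lemma 6 gives

$$T_1\le\int_a^\infty N(a/u)^4\,du\le Na,\qquad T_2\le\int_a^\infty2(u-a)N(a/u)^4\,du\le Na^2.\tag{13}$$

For $h\ge2$ let $f(u)=(u-a)_+^h$. Its derivative is nonnegative and convex. For symmetric matrices $Z_1,Z_0$ we have the mean value trace inequality (compare [21])

$$\operatorname{tr}\big[(Z_1-Z_0)(f(Z_1)-f(Z_0))\big]\le\tfrac12\operatorname{tr}\big[(Z_1-Z_0)^2(f'(Z_1)+f'(Z_0))\big].\tag{14}$$

For scalars this follows from the convexity of $f'$. For matrices, apply the scalar case to each eigenvalue of $Z_1$ paired with each eigenvalue of $Z_0$, multiply by the squared inner product of the eigenvectors, and sum.

Let $Z_{j,1}$ and $Z_{j,0}$ denote $Z$ with $\delta_j$ set to $1$ and to $0$. Their difference is $\sigma x_jx_j^T$, whose square is at most $\lambda x_jx_j^T$. Averaging over $\delta_j$ in the $j$-th term and using (14), we get

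$$\begin{aligned}
\mathbb E\operatorname{tr}[Zf(Z)]&=\delta(1-\delta)\sum_j\mathbb E\operatorname{tr}\big[\sigma x_jx_j^T\big(f(Z_{j,1})-f(Z_{j,0})\big)\big]\\
&\le\frac\lambda2\,\delta(1-\delta)\sum_j\mathbb E\,x_j^T\big(f'(Z_{j,1})+f'(Z_{j,0})\big)x_j\\
&\le\frac\lambda2\sum_j\mathbb E\big[(\delta_j+\delta)\,x_j^Tf'(Z)x_j\big]\\
&\le\frac\lambda2\,\mathbb E\operatorname{tr}\big[(Y+2\delta I)f'(Z)\big].
\end{aligned}$$

The left side is at least $T_{h+1}$. Since $f'$ vanishes on the negative axis, $\operatorname{tr}[Yf'(Z)]\le\operatorname{tr}[Zf'(Z)]$. Therefore

$$T_{h+1}\le\frac{h\lambda}2\big(T_h+(a+2\delta)T_{h-1}\big)\qquad(h\ge2).\tag{15}$$

Let $b=12\sqrt{p\lambda\delta}+8p\lambda$. Then $b\ge a$ and $\frac{p\lambda}2(b+a+2\delta)\le b^2$. By (13), (15) and induction, $T_h\le Nb^h$ for $1\le h\le p$. Adding the bounds for the two signs gives $\mathbb E(\|Y\|-a)_+^p\le2Nb^p$. Hence

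$$\|Y\|_{L_p}\le a+(2N)^{1/p}b\le\big(1+(2N)^{1/p}\big)b.\qquad\square$$

## 8. CONCLUSION

The logarithmic oversampling of structurally random matrices comes from the choice of transform. With the Paley transform, one diagonal of signs and uniform sampling give an embedding of optimal dimension, and a relative-error rank-$k$ approximation from $O(k/\eta)$ rows.

Two questions remain. First, the Walsh sketch can be formed in $O(mn\log d)$ operations, while we obtain $O(mn\log m)$. We do not know whether a flat transform with bounded $\nu_k$ allows the smaller cost. Second, our counterexample near $k=\sqrt q$ uses a subfield, so it leaves open whether Theorem 3 extends across that range when $q$ is prime.
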